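# The Limits of Redistribution in Individual Resource Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an individual resource game, the players move resources from their endowments to a common pool, and a player is satisfied when her goal is derivable from the pool. An arbitrator can redistribute the endowments to construct one equilibrium or to eliminate another. We study what she can secure against all pure Nash equilibria at once, when the logic is affine and the players are parsimonious.

Suppose that she holds $c\le n$ copies of a stock, one copy of which is enough for all $n$ players. Handing whole copies to $c$ players guarantees $c$ satisfied players. We prove that, in the worst case, no distribution guarantees more than $c+2$. In particular, satisfying everybody in every equilibrium can take $n-2$ copies. This holds in the multiset fragment MULT, with every atom occurring in at most two resources, even if the arbitrator may withhold resources. If every atom occurs in only one resource, then two copies suffice for any number of players, and the factor two is optimal.

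We also let the arbitrator tax contributions, with goals retaining priority over costs. If a pure equilibrium is required to exist, then in the worst case she still needs $(1-o(1))n$ copies to satisfy everybody, and $c$ copies guarantee only $O(\sqrt{cn\log n})$ satisfied players.

## 1 Introduction

A community may own everything that its members need and still fail to use it. An agent keeps a resource back when others already supply what she wants. She also keeps it back when it is useless without resources that others are withholding. It is natural to hope that a better assignment of ownership would solve the problem.

Troquard [12] made this hope precise with *individual resource games*, in which resources and goals are formulas of Linear Logic [6]. Following work on electric Boolean games [8], he studied two interventions. *Rational construction* redistributes the endowments so that a given outcome arises in some Nash equilibrium. *Rational elimination* redistributes them so that a given outcome arises in none.

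Both interventions concern one outcome. An arbitrator who cannot choose among the equilibria needs more: a single redistribution that keeps a good equilibrium and removes all the bad ones. Each of the three case studies of [12, Section 6] admits such a redistribution. The following scenario, formalized in Section 6, does not.

**Example 1.** Two operators share network capacity. The first needs two units of 3G and one of 4G. The second needs one unit of 3G and two of 4G. Two units of each kind exist, which is enough for both. An operator does not pay for capacity beyond its needs. So both are served in equilibrium only if the first owns all the 3G and the second owns all the 4G. But then neither can succeed alone, and contributing nothing is an equilibrium too.

Here the arbitrator would succeed with twice the stock. We ask how much she needs in general, and what she can secure with less.

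**Guarantees: what $c$ copies can buy.** We work with affine logics, where surplus resources do no harm, and with parsimonious players. A distribution *guarantees* $g$ players if it has a pure equilibrium and all its pure equilibria satisfy at least $g$ players. With $c\le n$ copies of a sufficient stock, the arbitrator can make $c$ players self-sufficient. This policy makes no use of sharing. Our main result, Theorem 8, shows that it is almost optimal.

> *For all $c\ge1$ and $n\ge c+3$, there are $n$ goals and a stock sufficient for all of them such that no distribution of $c$ copies of the stock guarantees more than $c+2$ players.*

The bound does not rest on a possible absence of equilibria. Whenever the distributed resources could satisfy more than $c+2$ players, we exhibit an equilibrium satisfying at most $c+2$.

**Logic: one source or two.** The lower bound uses only MULT, the fragment of [12] that describes bundles of atoms. Each atom occurs in at most two kinds of bundle. This is exactly where the difficulty begins. If each atom occurs in only one kind of bundle, two copies guarantee all $n$ players (Theorem 7). Allowing a second source for each atom thus raises the worst-case number of copies from $2$ to at least $n-2$.

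**Taxes: a second instrument.** We then let the arbitrator attach arbitrary, personalized, strictly increasing costs to contributions. Players still put their goals first. Guaranteeing all players can require $(1-o(1))n$ copies, on instances of polynomial size (Theorem 16). With $c$ copies, the guarantee can be as low as $O(\sqrt{cn\log n})$ (Theorem 17). These two results do use the requirement that a pure equilibrium exists.

**Outline.** Section 2 recalls the logic, and Section 3 defines the games and guarantees. Section 4 treats parsimonious preferences and contains the main theorem. Section 5 adds taxes. Section 6 works out two examples. Section 7 summarizes the results and discusses related work. Appendix A proves a lemma of finite geometry.

## 2 Resources and Affine Logic

### 2.1 Formulas and sequents

A *resource* is a formula. For a finite multiset $X$ of resources, $X(A)$ is the multiplicity of $A$, and $|X|$ is the size of $X$ counted with multiplicities. The *support* of $X$ is the set of resources occurring in it. We write $cX$ for the multiset union of $c$ copies of $X$.

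Throughout, the logic is affine. The only consequence we need is weakening: if $X\vdash\gamma$ and $X\subseteq Y$, then $Y\vdash\gamma$.

Our lower bounds are expressed in Affine MULT, whose formulas are
$$A ::= \mathbf 1\mid p\mid A\otimes A .$$
In this fragment, $X\vdash\gamma$ holds iff every atom occurs at least as often in $X$ as in $\gamma$ [12, Section 2.4].

### 2.2 Monotone conditions as goals

It will be convenient to specify a goal by listing the sets of items that may be missing.

Let $V$ be a finite set of *items*. For each player $i$, fix a family of subsets of $V$ that $i$ *tolerates*. The family must contain $\emptyset$ and be closed under taking subsets. A *need* of $i$ is an inclusion-minimal set that she does not tolerate.

**Lemma 2.** *The items can be identified with distinct formulas of MULT, and goals $\gamma_i$ can be chosen in MULT, so that for every multiset $X$ of items,*
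$$X\vdash\gamma_i\quad\text{iff}\quad i\text{ tolerates the set of items absent from }X .$$
*If all needs have size at most $s\ge1$, then there are $O(|V|^s)$ atoms, and each occurs in at most $s$ items.*

*Proof.* Introduce an atom $p_D$ for each $D\subseteq V$ that is a singleton or a need of some player. Identify the item $e$ with $\bigotimes_{D\ni e}p_D$. Let $\gamma_i$ be the product of the atoms $p_D$ over the needs $D$ of $i$.

Then $X\vdash\gamma_i$ iff $X$ meets every need of $i$. Equivalently, the set of absent items includes no need of $i$, which means that she tolerates it. ∎

## 3 Individual resource games and guarantees

**Definition 3.** An *economy* consists of players $N=\{1,\dots,n\}$, goals $\gamma_1,\dots,\gamma_n$, and a finite multiset $\sigma$ of resources, the *stock*, such that $\sigma\vdash\gamma_i$ for every $i$.

An *endowment* $\epsilon$ gives each player $i$ a finite multiset $\epsilon_i$ of resources from the support of $\sigma$. It is *$c$-fold* if $\biguplus_i\epsilon_i\subseteq c\sigma$, and *exactly $c$-fold* if equality holds.

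The redistributions of [12] are the exactly $1$-fold endowments. Allowing strict inclusion lets the arbitrator withhold resources. Player $i$ *owns* $A$ if $A$ occurs in $\epsilon_i$.

A multiset $X$ *satisfies* $i$ if $X\vdash\gamma_i$. As in [12], each goal is tested separately, so the same resource can serve several players. The stock is *minimal* if no proper submultiset of it satisfies everybody. The economy is *Boolean* if, for multisets of its resources, satisfaction depends only on the support. Lemma 2 produces Boolean economies with stock $V$.

An endowment defines an individual resource game $G^\epsilon$. A *profile* $P$ consists of a contribution $P_i\subseteq\epsilon_i$ for each player. Its *outcome* is $\biguplus_iP_i$, and $P$ satisfies the players whom its outcome satisfies.

A player always strictly prefers a profile that satisfies her to one that does not. Two profiles that agree on her satisfaction are compared in one of the following ways.

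- With *parsimonious preferences*, $i$ strictly prefers $P$ to $Q$ iff $P_i\subsetneq Q_i$.
- Under a *cost scheme* $\kappa$, she strictly prefers $P$ to $Q$ iff $\kappa_i(P_i)<\kappa_i(Q_i)$. Here each $\kappa_i$ is a real function on multisets that is strictly increasing for inclusion. *Unit costs* are given by $\kappa_i(C)=|C|$.

An *equilibrium* is a profile from which no player can unilaterally move to a profile that she strictly prefers. Preferences are parsimonious unless we say otherwise. An equilibrium under any cost scheme is also an equilibrium for parsimonious preferences.

The following characterization, from [12, Section 5.2], is a direct consequence of weakening.

**Lemma 4.** *A profile is an equilibrium iff both conditions hold:*

1. *Each unsatisfied player contributes nothing, and would remain unsatisfied if she contributed her whole endowment.*
2. *Each satisfied player would become unsatisfied if she withdrew any one resource from her contribution.*

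**Definition 5.** For given preferences, an endowment $\epsilon$ *guarantees $g$ players* if $G^\epsilon$ has an equilibrium and every equilibrium satisfies at least $g$ players.

The satisfied players may differ from one equilibrium to another.

## 4 Parsimonious preferences

### 4.1 Construction

Taken one outcome at a time, the arbitrator's task is easy.

**Proposition 6.** *In every economy:*

1. *Every inclusion-minimal $X\subseteq\sigma$ satisfying all players is an equilibrium outcome for some exactly $1$-fold endowment.*
2. *For every $X$ that leaves a player unsatisfied, there is an exactly $1$-fold endowment for which $X$ is not an equilibrium outcome.*
3. *For $1\le c\le n$, some exactly $c$-fold endowment guarantees $c$ players.*

*Proof.* Let $R\subseteq N$, and let $X\subseteq\sigma$ be minimal among the multisets satisfying all of $R$. For each resource $A$ in $X$, some player of $R$ becomes unsatisfied when one copy of $A$ is removed. Let that player contribute all $X(A)$ copies. By Lemma 4, no member of $R$ can profitably deviate, whatever else she owns.

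For (1), take $R=N$, give each player her contribution, and distribute the remainder arbitrarily.

A player who holds all of $\sigma$ is satisfied in every equilibrium. For (2), give $\sigma$ to a player whom $X$ does not satisfy. For (3), give $\sigma$ to each of the first $c$ players. The profile above, with $R=\{1,\dots,c\}$, is then an equilibrium. ∎

One can do much better when goals admit no alternatives. Call an economy *rigid* if each player $i$ has a multiset $d_i$ such that a multiset $X$ of the economy's resources satisfies $i$ iff $d_i\subseteq X$.

An economy in Affine MULT is rigid whenever each atom occurs in at most one of the distinct resources of the stock. Indeed, each goal then just prescribes a minimum number of copies of each resource.

**Theorem 7.** *Every rigid economy has an exactly $2$-fold endowment that guarantees all $n$ players, and whose equilibria all have the same outcome. The same endowment works for parsimonious preferences and for every cost scheme.*

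*Proof.* Let $m_0=\emptyset$, and let $m_i$ be the pointwise maximum of $d_1,\dots,d_i$. Put $m=m_n$, so that $m\subseteq\sigma$.

From the first copy of the stock, give $m_i\setminus m_{i-1}$ to player $i$. For each resource $A$, choose a player $o(A)$ with $d_{o(A)}(A)=m(A)$, and give her $m(A)$ copies of $A$ from the second copy. Distribute everything else arbitrarily.

Let each $o(A)$ contribute $m(A)$ copies of $A$, and let nothing else be contributed. Everybody is satisfied. Any action that keeps a player satisfied includes her present contribution. So this profile is an equilibrium for all the preferences considered.

Now take any equilibrium, and suppose that $i$ is the first unsatisfied player. She contributes nothing. The outcome includes $m_{i-1}$, since the earlier players are satisfied. She could therefore satisfy herself by contributing $m_i\setminus m_{i-1}$, a contradiction.

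Thus the outcome includes $m$. It equals $m$, since any further resource could be withdrawn. ∎

In Affine MULT, splitting every resource into its atoms gives a rigid economy with the same goals. So two copies always suffice there for an arbitrator who may also break up bundles. Section 6.1 shows that the factor two is optimal.

### 4.2 Elimination

We now show that the guarantee of Proposition 6(3) can hardly be improved.

**Theorem 8.** *Let $c\ge1$ and $n\ge c+3$ be integers. There is an $n$-player Boolean economy in Affine MULT, of size $n^{O(c)}$, with a minimal stock and with every atom occurring in at most two resources, such that every $c$-fold endowment has at least one of the following properties.*

- (a) *No profile satisfies more than $c+2$ players.*
- (b) *Some profile satisfying at most $c+2$ players is an equilibrium, both under unit costs and for parsimonious preferences.*

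*In particular, no $c$-fold endowment guarantees more than $c+2$ players.*

We will specify many sets of items, called holes. Leaving out a hole satisfies a small group of players, and none of them can contribute less. To destroy such an equilibrium, the arbitrator must give almost all of the hole to somebody outside the group. The holes overlap so evenly that doing this for all of them forces her to give some item to $c+1$ players.

#### 4.2.1 Holes

Let $q$ be a prime. By a *line* we mean an affine line of $\mathbb F_q^3$ with direction $(1,t,t^2)$ for some $t\in\mathbb F_q$. There are $q^3$ lines. Each has exactly one point with any given first coordinate.

This incidence structure is due to Wenger [14], and its spectrum is known [4]. Appendix A proves the two properties that we use.

**Lemma 9.**

1. *No three distinct lines meet pairwise in three distinct points.*
2. *If $A\subseteq\mathbb F_q^3$ has $\mu q^2$ points, where $\mu\ge2$, then at most $8q^3/\mu$ lines contain fewer than two points of $A$.*

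A *type* is a set of exactly $c+2$ players. A *label* is a nonempty set of at most $c+2$ players. Let $\mathcal K$ be the set of types and $\mathcal R$ the set of labels. Put
$$h=17\,n\,(c+1)\,|\mathcal R|,\qquad z=h\,|\mathcal K| ,$$
and choose a prime $q$ with $z\le q\le2z$.

Choose disjoint sets $I_K\subseteq\mathbb F_q$ of size $h$, one for each type $K$. The *block* of $K$ is $V_K=I_K\times\mathbb F_q^2$. It has $hq^2$ points, and every line contains exactly $h$ of them.

Give each line a label, using every label at least $\lfloor q^3/|\mathcal R|\rfloor$ times. A line $\ell$ with label $R$ defines a *hole* with label $R$. This hole consists of the points of $\ell$ in the blocks $V_K$ with $K\supseteq R$, together with enough fresh items to bring its size to exactly $z$. Each fresh item belongs to one hole only.

Let $V$ consist of the blocks and the fresh items. Then $|V|\le q^3+q^4=n^{O(c)}$. Call a subset of a block *large* if it contains at least a fraction $1/(c+1)$ of that block.

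**Lemma 10.**

1. *Two distinct holes share at most one item, and no three distinct holes meet pairwise in three distinct items.*
2. *For every item $e$, some type includes the labels of all holes containing $e$.*
3. *Let $R$ be a label. Consider at most $n$ sets, each a large subset of some block $V_K$ with $K\supseteq R$. Then some hole with label $R$ contains at least two items of each of these sets.*

*Proof.* Holes meet only in points of their lines, so (1) follows from Lemma 9(1).

For (2), if $e\in V_K$, take the type $K$. If $e$ is fresh, take any type including the label of its hole.

For (3), each set has $\mu q^2$ points with $\mu\ge h/(c+1)=17n|\mathcal R|$. By Lemma 9(2), the number of lines that meet one of the sets in fewer than two points is at most
$$n\cdot\frac{8q^3}{17n|\mathcal R|}<\frac{q^3}{2|\mathcal R|}\le\Big\lfloor\frac{q^3}{|\mathcal R|}\Big\rfloor .$$
So some line with label $R$ meets every set at least twice. These intersection points belong to its hole. ∎

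#### 4.2.2 The economy

Player $i$ tolerates the empty set and the subsets of the holes whose label contains $i$. Lemma 2 turns this into a Boolean economy with stock $V$.

Every need has size at most two. To see this, suppose that $i$ tolerates all pairs in a set $D$ with $|D|\ge3$. Fix distinct $e,f\in D$ and a hole $Z\supseteq\{e,f\}$ whose label contains $i$. If some $g\in D$ were outside $Z$, take holes containing $\{e,g\}$ and $\{f,g\}$. Both differ from $Z$. They also differ from each other, since $Z$ is the only hole containing $e$ and $f$. This contradicts Lemma 10(1). Hence $D\subseteq Z$, and $i$ tolerates $D$.

It follows that every atom occurs in at most two resources, and that the economy has size $n^{O(c)}$. Moreover, Lemma 10(2) gives:

$$\text{an outcome from which some item is absent satisfies at most } c+2 \text{ players.}\tag{1}$$

As $n\ge c+3$, the stock is minimal.

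#### 4.2.3 Bad equilibria

Fix an endowment. We say that a player *lacks* an item if she does not own it.

**Lemma 11.** *Let $Z$ be a hole with label $R$. Suppose that every item outside $Z$ has an owner in $R$, and that every player outside $R$ lacks at least two items of $Z$. Then some equilibrium under unit costs satisfies exactly the players of $R$.*

*Proof.* Let each item of $V\setminus Z$ be contributed once, by an owner in $R$. No other hole includes $Z$, so this profile satisfies exactly $R$.

A player outside $R$ contributes nothing. Whatever she does, two items of $Z$ remain absent. The only hole containing both is $Z$, so she remains unsatisfied.

An outcome that satisfies anybody has at least $|V|-z$ items. The present outcome has exactly that many. So a player of $R$ cannot remain satisfied while contributing fewer items. ∎

The next lemma prevents the arbitrator from escaping Lemma 11 by dispersing the items among many players.

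**Lemma 12.** *Suppose that every item has an owner, and that no equilibrium under unit costs satisfies at most $c+2$ players. Then there is a set $R_0$ of at most three players who together own every item. Moreover, some $a\in R_0$ lacks at most $h$ items of each block.*

*Proof.* The empty profile satisfies nobody, since no hole includes $V$. It is therefore not an equilibrium, and some player $a$ can satisfy herself alone. If $a$ owns every item, take $R_0=\{a\}$.

Otherwise, the items that $a$ lacks lie in a hole $Z$ whose label $R$ contains $a$. In particular, she lacks at most $h$ items of each block.

The first hypothesis of Lemma 11 holds for $Z$, and its conclusion is excluded. So some player $b\notin R$ lacks at most one item of $Z$. Let $R_0$ consist of $a$, $b$, and an owner of that item, if there is one that $b$ lacks. ∎

*Proof of Theorem 8.* Suppose that a $c$-fold endowment has neither property (a) nor property (b). By (1), every item has an owner. Equilibria under unit costs are parsimonious equilibria, so none of them satisfies at most $c+2$ players. Take $R_0$ and $a$ from Lemma 12.

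Call a player *rich in a type $K$* if she lacks fewer than $|V_K|/(c+1)$ items of $V_K$. Since $q^2>c+1$, player $a$ is rich in every type. We claim:

> For every label $R\supseteq R_0$, some player outside $R$ is rich in every type that includes $R$.

Suppose not. For each $j\notin R$, choose a type $K_j\supseteq R$ in which $j$ is not rich. The items of $V_{K_j}$ that $j$ lacks form a large set. By Lemma 10(3), there is a hole with label $R$ of which every $j\notin R$ lacks at least two items. Every item has an owner in $R_0\subseteq R$. Lemma 11 then gives an equilibrium satisfying $|R|\le c+2$ players, a contradiction. This proves the claim.

For $s=1,\dots,c$, apply the claim to $R_{s-1}$ to obtain a player $j_s$, and put $R_s=R_{s-1}\cup\{j_s\}$. Each application is legitimate, because
$$|R_{s-1}|\le3+(c-1)=c+2 .$$

Choose a type $K\supseteq R_{c-1}$. The $c+1$ distinct players $a,j_1,\dots,j_c$ are all rich in $K$. Each lacks less than a fraction $1/(c+1)$ of $V_K$, so some item of $V_K$ is owned by all of them. But the endowment contains at most $c$ copies of that item. ∎

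Taking $c=n-3$ shows that, for $n\ge4$, guaranteeing all players can require at least $n-2$ copies.

For Boolean economies, the constant in the alternative (a)/(b) is within one of optimal.

**Proposition 13.** *Every Boolean economy with $n\ge c+1$ players has a $c$-fold endowment under which some profile satisfies everybody, and every equilibrium, if any exists, satisfies at least $c+1$ players.*

*Proof.* Let $Y$ be a minimal set of resources of the stock satisfying players $1,\dots,c$. Give $Y$ to each of them. Give one copy of every other resource to player $c+1$. Contributing everything satisfies everybody.

In an equilibrium, the first $c$ players are satisfied. If player $c+1$ is not, she contributes nothing, so the support of the outcome is $Y$ by minimality. She could then satisfy herself by contributing her endowment, a contradiction. ∎

## 5 Taxed preferences

In the equilibria of Lemma 11, a player may have several incomparable ways to remain satisfied. A suitable cost scheme could make her switch between them. We now let the arbitrator choose the cost scheme together with the endowment.

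We also consider the *total size* $\sum_i|\epsilon_i|$ of an endowment. This is the relevant budget if the arbitrator may decide which resources to duplicate.

### 5.1 Construction

**Proposition 14.** *Every Boolean economy has an $n$-fold endowment of total size at most $\frac{n+1}{2}|\sigma|$ that guarantees all players, for parsimonious preferences and under every cost scheme.*

*Proof.* Let $Y$ be a minimal set of resources of the stock satisfying everybody. Assign each $A\in Y$ to a player whom $Y\setminus\{A\}$ does not satisfy. This partitions $Y$ into sets $B_1,\dots,B_n$, possibly empty. Renumber the players so that $|B_1|\ge\dots\ge|B_n|$, and put $\epsilon_i=B_i\cup\dots\cup B_n$. By Chebyshev's sum inequality, the total size is
$$\sum_j j\,|B_j|\le\tfrac{n+1}{2}\,|Y| .$$

Every outcome satisfying $i$ includes $B_i$. Hence $(B_1,\dots,B_n)$ is an equilibrium for all the preferences considered.

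If $i$ were the first unsatisfied player in an equilibrium, the others would be supplying $B_1\cup\dots\cup B_{i-1}$. She could satisfy herself by contributing $\epsilon_i$, a contradiction. ∎

### 5.2 Elimination

Both lower bounds use economies with one item for each player, so that $V=N$. Let $\mathcal S$ be a family of subsets of $N$ whose union is $N$. In the economy $\mathcal E(\mathcal S)$, an outcome satisfies $i$ iff its support includes some $S\in\mathcal S$ with $i\in S$.

Lemma 2 expresses this economy in Affine MULT. Player $i$ cannot be satisfied without item $i$, so the stock is minimal.

**Lemma 15.** *Fix an endowment of $\mathcal E(\mathcal S)$.*

1. *Let $K$ be the support of an equilibrium outcome. Suppose that for all distinct $i,j\in K$, the set $K\setminus\{j\}$ satisfies $i$. Then every player $j\in K$ owns item $j$.*
2. *Let $S\in\mathcal S$. Suppose that every $i\in S$ owns item $i$, and that no $j\notin S$ is satisfied by $S\uplus\epsilon_j$. Then some profile satisfying exactly $S$ is an equilibrium under every cost scheme.*

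*Proof.* (1) Let $i$ be a contributor of item $j$. She is satisfied by Lemma 4, so $i\in K$. If $i\ne j$, she could withdraw a copy of item $j$ and remain satisfied.

(2) Let each $i\in S$ contribute just item $i$, and let the others contribute nothing. Every action that keeps $i\in S$ satisfied contains item $i$, and so costs at least as much. The other players cannot become satisfied, and already bear their least possible cost. ∎

#### 5.2.1 Satisfying everybody

The next theorem shows that both bounds of Proposition 14 are asymptotically optimal.

**Theorem 16.** *For every $\theta\in(0,1)$ and all sufficiently large $n$, there is an $n$-player Boolean economy in Affine MULT, of size polynomial in $n$ and with a minimal stock $\sigma$, with the following property. If an endowment guarantees all players, for parsimonious preferences or under some cost scheme, then:*

- *it contains at least $(1-\theta)n$ copies of some resource, and*
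- *its total size is at least $(\frac12-\theta)\,n\,|\sigma|$.*

*Proof.* Put $\eta=\theta^2/9$. In a loopless digraph on $N$, call a nonempty set $U$ a *core* if every vertex of $U$ has at least $\eta n$ out-neighbours in $U$. We first find a family $\mathcal T$ of subsets of $N$ such that:

- (i) Two distinct members of $\mathcal T$ share at most six elements.
- (ii) For every loopless digraph with a core, there is $T\in\mathcal T$ in which every vertex has at least seven out-neighbours.

Choose a constant $t$ such that $t\cdot\Pr[\mathrm{Bin}(t-1,\eta)\le6]\le1/4$. Draw $n^3$ independent uniform $t$-tuples from $N$, and let $\mathcal T$ consist of their sets of entries.

Two given tuples share seven distinct elements with probability at most $\binom t7(t/n)^7$. So (i) fails with probability $O(1/n)$.

For (ii), fix a digraph with a core $U$. A tuple lies in $U$ with probability at least $\eta^t$. Condition on this event. Given one entry, each other entry is independently an out-neighbour of it with probability at least $\eta$. By the choice of $t$, with probability at least $3/4$ every entry has out-neighbours in at least seven positions. The probability of a repeated entry is at most $t^2/(\eta n)$, which is at most $1/4$ for large $n$.

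Each tuple thus witnesses (ii) with probability at least $\eta^t/2$. A union bound over the digraphs shows that (ii) fails with probability at most $2^{n^2}\exp(-\eta^tn^3/2)=o(1)$. Hence $\mathcal T$ exists.

Consider $\mathcal E(\mathcal S)$ for
$$\mathcal S=\{N\setminus T:T\in\mathcal T\}\cup\{N\setminus\{j\}:j\in N\}.$$
Player $i$ tolerates the singletons other than $\{i\}$, the empty set, and the subsets of the members of $\mathcal T$ that avoid $i$.

Needs have size at most eight. Indeed, suppose that a need $D$ of $i$ had at least nine elements, and take distinct $x,y\in D$. The tolerated sets $D\setminus\{x\}$ and $D\setminus\{y\}$ share at least seven elements. By (i), they lie in the same member of $\mathcal T$ avoiding $i$. Then $i$ tolerates $D$, a contradiction. By Lemma 2, the economy has polynomial size.

Suppose that $\epsilon$ guarantees all players. An equilibrium exists, and its outcome has support $N$. By Lemma 15(1), every player $j$ owns item $j$. Draw an arc $j\to k$ when player $j$ lacks item $k$. This digraph has no loops.

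If it had a core, take $T$ as in (ii). Each $j\in T$ lacks at least seven items of $T$. By (i), no other member of $\mathcal T$ contains these items, so she does not tolerate their absence. Lemma 15(2), applied to $N\setminus T$, gives an equilibrium in which the players of $T$ are unsatisfied. Hence there is no core.

We can therefore delete the vertices one by one, each time choosing a vertex with fewer than $\eta n$ remaining out-neighbours. Renumber the players and items in this order. Player $j$ lacks fewer than $\eta n$ of the items $j,\dots,n$. The total size is thus at least
$$\tfrac12n(n+1)-\eta n^2\ge(\tfrac12-\theta)\,n\,|\sigma| .$$

Finally, let $u=\lceil\sqrt\eta\,n\rceil$. Each of the first $n-u$ players owns at least a fraction $1-\sqrt\eta$ of the last $u$ items. For large $n$, one of these items therefore has at least
$$(1-\sqrt\eta)(n-u)\ge(1-2\sqrt\eta)n-1\ge(1-\theta)n$$
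owners. ∎

#### 5.2.2 Satisfying many players

With a small budget, taxes cannot even secure a constant fraction of the players. Here we claim no polynomial bound on the size of the formulas.

**Theorem 17.** *Let $n\ge2$, $c\ge1$ and $L=\lceil\log_2n\rceil$. There is an $n$-player Boolean economy in Affine MULT, with a minimal stock $\sigma$, in which no endowment of total size at most $c|\sigma|$ guarantees more than $48\sqrt{cnL}$ players. This holds for parsimonious preferences and under every cost scheme.*

*Proof.* Put $d=\lceil\sqrt{cn/L}\rceil$ and $r=8dL$, so that $3r\le48\sqrt{cnL}$. If $3r\ge n$, the economy $\mathcal E(\{N\})$ will do. Assume $3r<n$. We find a family $\mathcal S$ of sets of size $2r$ such that:

- (i) $|S'\setminus S|>d$ for distinct $S,S'\in\mathcal S$.
- (ii) Whenever $R\subseteq K\subseteq N$ with $|R|\le r$ and $|K|\ge3r$, some $S\in\mathcal S$ satisfies $R\subseteq S\subseteq K$.

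On sets of size $2r$, the quantity $|S'\setminus S|$ is a metric. A ball of integer radius $k$ contains at most $n^{2k}$ sets. Select each set independently with probability $p=n^{-2d}$. Keep a selected set if no other set within distance $d$ is selected. The kept sets satisfy (i), and each set is kept with probability at least $p(1-p)^{1/p-1}\ge p/e$.

It suffices to check (ii) for $|R|=r$ and $|K|=3r$. There are then $\binom{2r}{r}\ge2^r\ge n^{8d}$ candidates for $S$. Greedily choose $n^{4d}$ of them at pairwise distance greater than $2d$. Their balls of radius $d$ are disjoint, so they are kept independently. The probability that none is kept is at most $\exp(-n^{2d}/e)$. There are at most $3^n$ pairs $(R,K)$, and $3^n\exp(-n^2/e)<1$ because $n>24$. So $\mathcal S$ exists. Its union is $N$ by (ii).

In $\mathcal E(\mathcal S)$, suppose that an endowment of total size at most $cn$ guarantees more than $3r$ players. Let $K$ be the support of an equilibrium outcome. It contains every satisfied player, so $|K|>3r$.

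By (ii) and Lemma 15(1), every $j\in K$ owns item $j$. No $j\notin K$ owns item $j$: she is unsatisfied, and by (ii) contributing that item would satisfy her.

Let $R$ consist of the players in $K$ who own more than $d$ items. Then $|R|\le cn/d\le dL\le r$. Choose $S\in\mathcal S$ with $R\subseteq S\subseteq K$.

A player $j\notin K$ is not satisfied by $S\uplus\epsilon_j$, since item $j$ is absent. A player $j\in K\setminus S$ owns at most $d$ items. By (i), the only member of $\mathcal S$ included in $S\uplus\epsilon_j$ is then $S$, so she is not satisfied either.

Lemma 15(2) gives an equilibrium satisfying only $2r$ players, a contradiction. ∎

## 6 Examples

### 6.1 Network operators

Take atoms $p_1,\dots,p_n$, with $n\ge2$, and an integer $M\ge1$. The stock has $M+1$ copies of each atom. Player $i$ wants $M+1$ copies of $p_i$ and $M$ copies of every other atom. This economy is rigid. Example 1 is the case $n=2$, $M=1$.

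Suppose that an endowment guarantees two players. The empty profile is not an equilibrium, so some player $i$ owns at least $M$ copies of every atom.

Take an equilibrium and a satisfied player $j\ne i$. The outcome has at least $M+1$ copies of $p_j$. Nobody else needs more than $M$ of them, so by Lemma 4 they are all contributed by $j$. The endowment thus contains at least $2M+1$ copies of $p_j$.

Consequently, one copy of the stock guarantees only one player. Since $(2M+1)/(M+1)$ tends to $2$, no smaller factor can replace the factor two in Theorem 7.

In Example 1, Theorem 7 gives four units of 3G and one of 4G to the first operator, and three units of 4G to the second. The first can always serve itself, and the second can always complete what the first needs.

### 6.2 A second source

Take the resources $p\otimes u$, $w$ and $p\otimes v$, and give them to players $1$, $2$ and $3$ respectively. Their goals are $p$, $u\otimes w$ and $v$.

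Each player can satisfy herself once the earlier players have contributed. Yet the profile in which only player $3$ contributes is an equilibrium. Player $1$ obtains $p$ from the second source and keeps $p\otimes u$, which leaves player $2$ without $u$.

This is the step at which the proof of Theorem 7 fails for general economies. Knowing that a player is satisfied no longer tells us which resources are in the pool.

## 7 Conclusions

In an economy with enough for everybody, each minimal good outcome can be constructed and each bad outcome can be eliminated. Achieving both at once can require almost one copy of the stock for each player.

**Summary of the results.** The table gives worst-case bounds, for $n\ge4$ and $1\le c\le n$.

| Economies and instruments | Players guaranteed by $c$ copies | Copies needed to guarantee all |
|---|---|---|
| Rigid; redistribution | $1$ if $c=1$, and $n$ if $c\ge2$ | $2$ |
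| Arbitrary affine; redistribution | between $c$ and $c+2$ | between $n-2$ and $n$ |
| Boolean; redistribution and taxes | between $c$ and $O(\sqrt{cn\log n})$ | $(1-o(1))n$ |

In the last row, the guarantee of $c$ players comes from Proposition 14 applied to $c$ of the players. In that setting, the worst-case total size needed to guarantee everybody is $(\frac12+o(1))\,n\,|\sigma|$.

**Comparison with the related literature.** The games, the fragment MULT and parsimonious preferences come from Troquard [12]. The elimination of one outcome by giving everything to one player, used in Proposition 6(2), appears there and in [8]. Those papers, like the iterated model of [9], study the complexity of constructing or eliminating a specified profile or outcome. The later paper [13] studies existence and verification of equilibria under resource contention, and leaves mechanisms aside. We know of no earlier bounds on the resources needed to control all equilibria of these games.

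Our cost schemes follow the treatment of taxes in Boolean games by Wooldridge, Endriss, Kraus and Lang [16], where goals also take priority over costs. The equilibria of Lemma 15(2) are analogues of the hard equilibria of [7]. The effect of redistribution on divisible public goods is a classical subject [3].

The ordered endowments of Theorem 7 and Proposition 14 use the divide-and-conquer idea of Segal [11] and Winter [15]. Measuring a loss by the additional resources that compensate for it is familiar from selfish routing [10], and has been applied to copies of indivisible goods in fair division [1]. The geometry in Lemma 9 is known [14, 4], and the random families of Section 5 use standard probabilistic arguments [2]. Our contribution is the construction of the economies and the analysis of their equilibria.

**Perspectives.** We have not closed the additive gap of two in the main bound. With taxes the gap is much larger, and we do not know whether a fixed number of copies always guarantees a number of players that grows with $n$. It would also be useful to identify classes beyond the rigid economies for which a constant number of copies suffices, and to study the same questions for the contention-averse preferences of [13].

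## A Proof of Lemma 9

Write $v_t=(1,t,t^2)$.

(1) Distinct lines that meet have distinct directions. The sides of a triangle would therefore give a nontrivial linear relation among $v_r,v_s,v_t$ for distinct $r,s,t$. Their Vandermonde determinant is nonzero, so no such relation exists.

(2) Let $f=\mathbf 1_A-|A|/q^3$. With the counting norm, $\|f\|^2\le|A|$. Let $\Pi_t$ average a function along the lines of direction $v_t$. On such a line $\ell$, the function $\Pi_tf$ has the constant value $(|\ell\cap A|-\mu)/q$. Hence
$$\sum_\ell\big(|\ell\cap A|-\mu\big)^2=q\sum_{t\in\mathbb F_q}\|\Pi_tf\|^2 .$$

Expand $f$ in the orthogonal characters $x\mapsto\exp(2\pi\mathrm i\,\xi\cdot x/q)$, for $\xi\in\mathbb F_q^3$. Its coefficient at $\xi=0$ vanishes. The operator $\Pi_t$ fixes a character if $\xi\cdot v_t=0$, and annihilates it otherwise. For $\xi\ne0$, the polynomial $\xi_1+\xi_2t+\xi_3t^2$ has at most two roots. Parseval's identity gives $\sum_t\|\Pi_tf\|^2\le2\|f\|^2$, and so
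$$\sum_\ell\big(|\ell\cap A|-\mu\big)^2\le2q|A|=2\mu q^3 .$$

A line with at most one point of $A$ contributes at least $(\mu-1)^2\ge\mu^2/4$ to this sum. There are therefore at most $8q^3/\mu$ such lines. ∎
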